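\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nat}{\mathsf{N}}
\newcommand{\relu}{\Pi_{p,S}^{\mathrm{ReLU}}}
\newcommand{\bin}{\Pi_{p,S}^{\mathrm{binary}}}

\title{Sharp bounds on the Natarajan dimensions\\ of multi-class neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $d$-class neural networks with $p$ hidden weights and binary, linear or ReLU activations, Jin (2022) bounded the Natarajan dimension by $\cO(dp^2)$ and asked whether the dependence on $d$ can be improved. We show that the largest possible value is $\Theta(p^2+nd)$, where $2\le n\le p$ bounds the width of the last hidden layer. We also find the leading constant: the dimension is at most $(2+\varepsilon)n(d-1)+\cO_\varepsilon(p^2)$, and the constant $2$ is optimal. Thus an additional class costs at most $n$ when the hidden layers are frozen and asymptotically at most $2n$ when they are trained, whatever the depth, and one trained linear layer can already cost $2n-\cO(1)$. We further determine the worst-case order of the graph dimension and, when ReLU nodes occur only in the first hidden layer, that of the DS dimension.
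\end{abstract}

\section{Backgrounds}

A classifier fitted to $N$ labeled examples, for instance by empirical risk minimization (ERM), is useful only if its training error says something about its error on new data. How large $N$ must be depends on the class from which the classifier is chosen. A neural network classifier has two parts: hidden layers that are shared by all labels, and an output layer with one weight vector per label. When there are many labels, the output layer holds most of the parameters. This paper determines how the two parts combine in the complexity of the class.

We write $[d]=\{1,\dots,d\}$ and take $\log$ to base $2$. Constants implied by $\cO$ and $\Theta$ are absolute unless a subscript indicates otherwise.

\subsection{Natarajan dimension}

Our main object is the dimension introduced by \citet{natarajan1989}. We define it together with the graph dimension from the same paper and the DS dimension of \citet{daniely2014}.

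\begin{definition}
Let $\cH$ be a class of functions $\mathcal X\to[d]$. For $x_1,\dots,x_N\in\mathcal X$, put $H=\{(h(x_1),\dots,h(x_N))\colon h\in\cH\}$. The points are
\begin{itemize}
\item \emph{N-shattered} if $H$ contains a product $\prod_{i=1}^N\{k_i,l_i\}$ with $k_i<l_i$ for all $i$;
\item \emph{G-shattered} if, for some $f\in[d]^N$, every subset of $[N]$ equals $\{i\colon y_i=f_i\}$ for some $y\in H$;
\item \emph{DS-shattered} if $H$ contains a nonempty set $Y$ such that, for all $y\in Y$ and $i\in[N]$, some $y'\in Y$ differs from $y$ exactly in coordinate $i$.
\end{itemize}
The largest $N$ for which such points exist is, respectively, the Natarajan dimension $d_N(\cH)$, the graph dimension $d_G(\cH)$ and the DS dimension $d_{DS}(\cH)$.
\end{definition}

One always has $d_N\le d_{DS}\le d_G$ \citep{daniely2014}. For $d=2$, all three equal the Vapnik--Chervonenkis (VC) dimension.

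\subsection{Growth functions and sign patterns}

The growth function of $\cH$ at $N$ is the largest possible size of the set $H$ above. For networks it is usually bounded by counting sign patterns of polynomials in the weights. By a \emph{sign pattern} of $q_1,\dots,q_R$ we mean a vector $(\ind\{q_r(z)>0\})_{r\le R}$ attained at a real point $z$.

The standard count \citep{warren1968,goldberg1995} charges the full degree of the polynomials to every variable. However, the scores of a network are linear in the output weights. The next lemma takes advantage of this.

\begin{lemma}\label{lem:sign}
Let $p,\Delta\ge1$, $D\ge0$ and $W=p+D$. Let $q_1,\dots,q_R$ be real polynomials in $(w,a)\in\RR^p\times\RR^D$, each of total degree at most $\Delta$ in $w$ and at most $1$ in $a$. The number of their sign patterns is at most
\[
(2\Delta)^p\binom{2W}{p}\sum_{j=0}^{W}\binom Rj .
\]
\end{lemma}

The sum is the number of cells cut out by $R$ generic hyperplanes in $\RR^W$. For fixed $p$, the factor in front of it is only polynomial in $D$. This matters because any loss exponential in $D$ would change the leading constant in our main theorem. For $D=0$ and $R\ge p$, the lemma gives the familiar bound
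\begin{equation}\label{eq:warren}
(8e\Delta R/p)^p .
\end{equation}

\subsection{Related work}

The closest work is \citet{jin2022}, which proves the bound $\cO(dp^2)$ for the network classes studied here and leaves the dependence on $d$ open. That paper also treats decision trees and random forests, which we do not revisit. \citet{huang2025} bound the Natarajan dimension of networks with one hidden layer by the total number of weights, up to logarithmic factors.

For linear classifiers on $n$ fixed features, the Natarajan dimension lies between $(n-1)(d-1)$ and $n(d-1)$ \citep{daniely2012,daniely2014}. \citet{liu2026} show that it equals $n(d-1)-1$ for $n,d\ge3$ when the class weights are required to be distinct.

For two classes, quadratic upper and lower bounds in the number of weights are due to \citet{goldberg1995} and \citet{koiran1997}. \citet{bartlett2019}, refining \citet{bartlett1998}, prove the bounds $\cO(WV)$ and $\cO(WL\log V)$ for $W$ weights, $V$ nodes and $L$ layers. Our count of hidden activation patterns (Lemma~\ref{lem:act}) is taken from these works. Combining it with Warren's bound at the output layer would give $\cO(p^2+nd\log L)$ for $d$ classes, and we regard this as the benchmark set by existing methods. Our results remove all dependence on the depth from the term $nd$ and identify its best constant.

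The proof of Lemma~\ref{lem:sign} counts critical points. Bihomogeneous Lagrange systems have been used for this purpose before, for example by \citet{jeronimo2010}. Our choices are to group the output weights with the multipliers and to charge each critical point to only one pattern. The constant $2$ is that of \citet{cover1965}, who showed that a linear classifier with $D$ parameters realizes \emph{most} labelings of almost $2D$ generic points. Our lower bound realizes \emph{all} labelings, although each example compares only two of the $d$ weight vectors. It uses the generic representation of a union of graphic matroids, familiar from rigidity theory \citep{whiteley1988}, and the standard device of covering a cube by random translates of a dense set.

\section{Neural network function class}\label{sec:nn}

We use the model of \citet{jin2022}. A structure $S$ specifies an input layer of any size, hidden layers $1,\dots,L-1$ with $L\ge2$, edges between consecutive layers, and an activation for each hidden node. The activation is binary ($z\mapsto\ind\{z>0\}$), linear ($z\mapsto z$) or ReLU ($z\mapsto z\ind\{z>0\}$). Each hidden node applies its activation to a weighted sum of its predecessors. There are at most $p$ edges into hidden nodes. Their weights, padded with unused coordinates if necessary, form a vector $w\in\RR^p$.

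Let $n$ be the width of the last hidden layer and let $\phi_w(x)\in\RR^n$ be its output. With output weights $a_1,\dots,a_d\in\RR^n$, where $d\ge2$, the network predicts
\[
f(x;w,a)=\operatorname*{argmax}_{k\in[d]}\ \langle a_k,\phi_w(x)\rangle ,
\]
and ties go to the smallest label. The class of these predictors is $\relu$. It is written $\bin$ when $S$ has no ReLU node.

A hidden node with no incoming edge outputs $0$ and can be deleted, so we assume that there is none. The number $V$ of hidden nodes then satisfies $\max\{n,L-1\}\le V\le p$. We put
\[
\kappa=\min\{V,\ L\log(2V)\},\qquad\text{so that}\qquad 1\le\log L\le\kappa\le p .
\]

\subsection{Upper bound with binary, linear and ReLU activations}

Our first result separates the contributions of the output layer and the hidden layers.

\begin{theorem}\label{thm:upper}
For every structure $S$ and every $\varepsilon\in(0,1]$,
\[
d_N(\relu)\le\max\Big\{(2+\varepsilon)\big(n(d-1)+p\big),\ \ 864\,\varepsilon^{-2}\log(12/\varepsilon)\,p\kappa\Big\}.
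\]
In particular, $d_N(\relu)\le(2+\varepsilon)n(d-1)+\cO_\varepsilon(p^2)$.
\end{theorem}

The first entry of the maximum does not involve the depth, and the second does not involve the number of classes.

\subsection{Matching lower bounds with binary and linear activations}

If $w$ is frozen, the Natarajan dimension is at most $n(d-1)$. One might expect that releasing a fixed number of weights adds only $o(d)$ to it as $d\to\infty$. In fact it can nearly double the dimension, even without any nonlinearity.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $\varepsilon\in(0,1]$ and all $n,d\ge C/\varepsilon$, some structure $S$ with a single hidden layer of $n$ linear nodes and $p\le Cn/\varepsilon^2$ hidden weights satisfies
\[
d_N(\bin)\ge(2-\varepsilon)\,nd .
\]
\end{theorem}

Let $\Nat(p,n,d)$ be the largest Natarajan dimension among structures with at most $p$ hidden weights and at most $n$ nodes in the last hidden layer. The two theorems above, together with two classical constructions, determine its behavior.

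\begin{theorem}\label{thm:tight}
The following statements hold whether or not ReLU nodes are allowed.
\begin{enumerate}
\item[(i)] For all $2\le n\le p$ and $d\ge2$, we have $\Nat(p,n,d)=\Theta(p^2+nd)$. With no restriction on the width, the largest Natarajan dimension is $\Theta(p^2+pd)$.
\item[(ii)] If $n\to\infty$, $p/n\to\infty$ and $nd/p^2\to\infty$, then $\Nat(p,n,d)=(2+o(1))\,nd$.
\item[(iii)] For all fixed $n$ and $p\ge n^3$,
\[
2n-\cO(1)\le\liminf_{d\to\infty}\frac{\Nat(p,n,d)}{d}\le\limsup_{d\to\infty}\frac{\Nat(p,n,d)}{d}\le 2n .
\]
\end{enumerate}
\end{theorem}

Part (i) answers the question of \citet{jin2022} for both network classes of that paper. The bound $dp^2$ exceeds the true worst case by a factor of order $\min\{p,d\}$. In particular, as long as $d\le p$, the worst-case order is the same as for two classes.

\subsection{Graph and DS dimensions}

The graph dimension governs uniform convergence, and hence the guarantees for an arbitrary ERM \citep{daniely2015}. It can exceed the Natarajan dimension by a factor of order $\log d$. For networks, this factor appears on the output term and not on the term $p^2$.

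\begin{theorem}\label{thm:graph}
Every structure satisfies $d_G(\relu)=\cO\big(p\kappa+(p+nd)\log d\big)$. For $5\le n\le p$, the largest graph dimension among structures with at most $p$ hidden weights and at most $n$ nodes in the last hidden layer is $\Theta(p^2+nd\log d)$, whether or not ReLU nodes are allowed.
\end{theorem}

The DS dimension governs the best learner. In the realizable case, the optimal sample complexity for error $\alpha$ and failure probability $\delta$ is $\Theta((d_{DS}+\log(1/\delta))/\alpha)$ \citep{hanneke2024,pabbaraju2026}. The next result covers every class $\bin$ and every ReLU network with one hidden layer.

\begin{theorem}\label{thm:ds}
If all ReLU nodes of $S$ lie in the first hidden layer, then $d_{DS}(\relu)=\cO(p\kappa+pd)$. For $p\ge2$, the largest DS dimension among such structures is $\Theta(p^2+pd)$, and this order is attained without ReLU nodes.
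\end{theorem}

For these networks, the worst-case realizable sample complexity is therefore $\Theta((p^2+pd+\log(1/\delta))/\alpha)$.

\begin{remark}
We leave two questions open. For general ReLU networks, our results place the largest DS dimension only between the orders $p^2+pd$ and $p^2+pd\log d$. Also, the sharp constant $2$ refers to the width $n$. If only $p$ is prescribed, our bounds place the asymptotic cost per class between $p-1$ and $2p$.
\end{remark}

\section{Technical proofs}

We use three elementary facts repeatedly. First, $\sum_{j\le W}\binom Rj\le(eR/W)^W$ for $R\ge W\ge1$. Second, by Hoeffding's inequality, a $\mathrm{Bin}(k,1/2)$ variable deviates from its mean by at least $s\ge0$ in a given direction with probability at most $e^{-2s^2/k}$. Third, since $\log y\le y$,
\begin{equation}\label{eq:absorb}
v\log(N/v)\le\eta N+v\log(1/\eta)\qquad\text{for all }N,v,\eta>0 .
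\end{equation}

\subsection{Proof of Lemma~\ref{lem:sign}}

We need the bihomogeneous B\'ezout theorem \citep{morgan1987}. Consider $p+s$ polynomial equations on $\mathbb C^p\times\mathbb C^s$, where the $i$-th has degree at most $\mu_i$ in the first group of variables and at most $\nu_i$ in the second. The theorem says that the number of isolated solutions is at most the coefficient of $X^pY^s$ in $\prod_i(\mu_iX+\nu_iY)$.

\paragraph{Generic thresholds.} Write $z=(w,a)$, and encode sign patterns as vectors $\sigma\in\{\pm1\}^R$, with $+1$ standing for $q_r>0$. Choose one witness for each pattern. Let $\eta>0$ be smaller than every positive value that any $q_r$ takes at a witness. For any $t\in(0,\eta)^R$, the closed set
\[
K_\sigma=\{z\in\RR^W\colon\sigma_r(q_r(z)-t_r)\ge0\text{ for all }r\}
\]
contains the witness of $\sigma$. For $J\subseteq[R]$, let $q_J=(q_r)_{r\in J}$ and define
\[
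\Phi_J\colon\RR^W\times\RR^J\to\RR^J\times\RR^W,\qquad
\Phi_J(z,\lambda)=\Big(q_J(z),\ z-\sum_{r\in J}\lambda_r\nabla q_r(z)\Big).
\]
Fix $(t,c)\in(0,\eta)^R\times\RR^W$ such that, for every $J$:
\begin{enumerate}
\item[(a)] $t_J$ is a regular value of $q_J$, if $J\neq\emptyset$;
\item[(b)] $(t_J,c)$ is a regular value of $\Phi_J$;
\item[(c)] every solution of $\Phi_J(z,\lambda)=(t_J,c)$ has $\lambda_r\ne0$ for all $r\in J$.
\end{enumerate}
Almost every $(t,c)$ qualifies. For (a) and (b) this is Sard's theorem. For (c), note that $\Phi_J$ is a smooth map between spaces of equal dimension, so it sends each hyperplane $\{\lambda_r=0\}$ to a null set.

\paragraph{Encoding a pattern.} Given a pattern $\sigma$, let $z$ be a point of $K_\sigma$ nearest to $c$, and let $J=\{r\colon q_r(z)=t_r\}$. By (a), the gradients $\nabla q_r(z)$, $r\in J$, are linearly independent. Hence $|J|\le W$, and the Karush--Kuhn--Tucker conditions hold:
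\[
z-c=\sum_{r\in J}\lambda_r\nabla q_r(z)\qquad\text{with }\sigma_r\lambda_r\ge0 .
\]
Thus $\Phi_J(z,\lambda)=(t_J,c)$. The triple $(J,z,\lambda)$ determines $\sigma$. Indeed, $\sigma_r$ is the sign of $q_r(z)-t_r$ for $r\notin J$, and by (c) it is the sign of $\lambda_r$ for $r\in J$.

\paragraph{Counting the triples.} Fix $J$ with $|J|=j\le W$. By (b), every real solution of $\Phi_J(z,\lambda)=(t_J,c)$ has a nonsingular Jacobian, so it is isolated among the complex solutions. Take $w$ as the first group of variables and $(a,\lambda)$ as the second.

The $j$ equations $q_r=t_r$ have bidegree at most $(\Delta,1)$. So do the $D$ equations $a-\sum_r\lambda_r\nabla_aq_r=c_a$, because $\nabla_aq_r$ does not depend on $a$. The remaining $p$ equations $w-\sum_r\lambda_r\nabla_wq_r=c_w$ have bidegree at most $(\Delta,2)$. The number of real solutions is therefore at most the coefficient of $X^pY^{D+j}$ in
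\[
(\Delta X+Y)^{D+j}(\Delta X+2Y)^p .
\]
There are $\binom{W+j}{p}\le\binom{2W}{p}$ ways to choose the factors that supply $X$, and each choice contributes at most $(2\Delta)^p$. Summing over $J$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

The \emph{activation pattern} of $w$ on inputs $x_1,\dots,x_N$ records, for each $i$ and each hidden node $u$, whether the weighted sum entering $u$ is positive on $x_i$. Let $A(N)$ be the largest number of activation patterns on $N$ inputs.

Fix an input $x$ and a vector $b\in\{0,1\}^V$. Run the network formally, letting each binary node $u$ output $b_u$ and each ReLU node $u$ output $b_u$ times its incoming sum. The sum entering a node $u$ is then a polynomial $P_{x,u,b}(w)$ of degree at most $L$, and it depends only on the bits of earlier layers. If these bits are the true ones for $(x,w)$, it equals the true sum. Likewise, once the activation pattern is fixed, the coordinates of $\phi_w(x_i)$ are fixed polynomials in $w$ of degree at most $L$.

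\begin{lemma}\label{lem:act}
For $N\ge p$ and $\eta\in(0,1]$, we have $\log A(N)\le\eta N+8p\kappa\log(2/\eta)$.
\end{lemma}

\begin{proof}
The signs of the $NV2^V$ polynomials $P_{x_i,u,b}$ determine the activation pattern, by induction on the layer. Using \eqref{eq:warren}, $L\le2^V$ and \eqref{eq:absorb}, we get
\[
\log A(N)\le p\log(8eLV2^VN/p)\le8pV+p\log(N/p)\le\eta N+8pV\log(2/\eta).
\]
Alternatively, once the bits of the earlier layers are fixed, those of the next layer form a sign pattern of at most $NV$ fixed polynomials. So $A(N)\le(8eLVN/p)^{pL}$. Since $L\le2V$, we have $8eL^2V\le(2V)^7$, and
\[
\log A(N)\le7pL\log(2V)+pL\log\frac{N}{pL}\le\eta N+8pL\log(2V)\log(2/\eta).\qedhere
\]
\end{proof}

Subtracting $a_d$ from every $a_k$ does not change the predictor. We may thus take $a_d=0$ and regard $a$ as a point of $\RR^D$, where $D=n(d-1)$. Put $W=p+D$ and $\Lambda=(2L)^p\binom{2W}{p}$. If $N\ge2W$, then $\Lambda\le(2eLN/p)^p$. Since $\log(2eL)\le4\kappa$, Lemma~\ref{lem:act} and \eqref{eq:absorb} give
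\begin{equation}\label{eq:overhead}
\log\big(A(N)\Lambda\big)\le2\eta N+12p\kappa\log(2/\eta)\qquad(N\ge2W,\ 0<\eta\le1).
\end{equation}

Let $x_1,\dots,x_N$ be N-shattered with labels $k_i<l_i$. We may assume $N>(2+\varepsilon)W$. The quantity
\[
\langle a_{l_i}-a_{k_i},\phi_w(x_i)\rangle
\]
is positive when the prediction at $x_i$ is $l_i$, and nonpositive when it is $k_i$. So these $N$ quantities take all $2^N$ sign patterns. For each activation pattern they agree with fixed polynomials to which Lemma~\ref{lem:sign} applies with $\Delta=L$. As $N/2-W\ge\varepsilon N/6$, Hoeffding's inequality yields
\[
2^N\le A(N)\Lambda\sum_{j\le W}\binom Nj\le A(N)\Lambda\,2^Ne^{-\varepsilon^2N/18}.
\]
Hence $\varepsilon^2N/18\le\log(A(N)\Lambda)$. Taking $\eta=\varepsilon^2/72$ in \eqref{eq:overhead}, we obtain $\varepsilon^2N/36\le24p\kappa\log(12/\varepsilon)$, as required. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

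The shattered points will be the edges of an expander whose vertices are the $d$ labels. We first find fixed features that realize all but an exponentially small fraction of the sign vectors on the edges. The hidden layer then switches among $\cO(\varepsilon^{-2})$ sign-flipped copies of these features, which together realize every sign vector. We use three known results.
\begin{itemize}
\item For every sufficiently large $d$, there is a simple $400$-regular graph on $d$ vertices whose second largest adjacency eigenvalue is at most $40$. This follows from \citet{friedman2008}, since $2\sqrt{399}<40$.
\item The edges of a loopless multigraph can be partitioned into $m$ forests if and only if every nonempty vertex set $U$ spans at most $m(|U|-1)$ edges \citep{nashwilliams1964}.
\item For a finite set $E$, every family $\cB\subseteq\{\pm1\}^E$ shatters at least $|\cB|$ subsets of $E$ \citep{pajor1985}.
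\end{itemize}
Put $\delta=\varepsilon/100$ and $m=n-4$. By taking $C$ large, we may assume that $\delta m$ and $\delta d$ exceed any absolute constant needed below.

\paragraph{Step 1: the graph.} Take a $400$-regular graph on $[d]$ as above, and replace each edge by $t=\lfloor(1-\delta)m/100\rfloor$ parallel edges. Put $r=200t$. The resulting multigraph is $2r$-regular, its edge set $E$ has size $N=rd$, and
\begin{equation}\label{eq:r}
2(1-2\delta)m\le r\le2(1-\delta)m .
\end{equation}
For $F\subseteq E$ and $U\subseteq[d]$, let $F[U]$ be the set of edges of $F$ with both ends in $U$. Write $\gamma=|U|/d$. Splitting the indicator vector of $U$ into its constant part and the orthogonal remainder gives $2|E[U]|\le t\big(400\gamma+40(1-\gamma)\big)|U|$, that is,
\begin{equation}\label{eq:mix}
|E[U]|\le(0.1+0.9\gamma)\,r|U| .
\end{equation}

\paragraph{Step 2: almost all edge sets are sparse.} Say that $U$ is \emph{dense} for $F$ if $|U|\ge2$ and $|F[U]|\ge m(|U|-1)$. Call $F$ \emph{sparse} if no $U$ is dense for it. We claim that a uniformly random $F\subseteq E$ satisfies
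\begin{equation}\label{eq:sparse}
\Pr(F\text{ is not sparse})\le e^{-\delta^2N/16}.
\end{equation}
We consider three ranges of $\gamma$.

If $\gamma\le0.1$ and $|U|\ge2$, then \eqref{eq:r} and \eqref{eq:mix} give $|E[U]|\le0.38m|U|<m(|U|-1)$. Such a set is never dense.

If $0.1<\gamma\le0.9$, then $|E[U]|\le1.82m|U|$. The mean of $|F[U]|$ is thus at most $0.91m|U|$, while $m(|U|-1)\ge0.96m|U|$. So $U$ is dense with probability at most $e^{-m|U|/400}\le e^{-md/4000}$. The probability that some set in this range is dense is at most $2^de^{-md/4000}\le e^{-md/8000}$.

For $\gamma>0.9$, first note that $|F|\le(1-\delta/2)md$ except with probability $e^{-\delta^2md/4}$. Let $T=[d]\setminus U$, and let $X_T=|F|-|F[U]|$ be the number of edges of $F$ meeting $T$. If the bound on $|F|$ holds and $U$ is dense, then
\[
0\le X_T\le m\big(|T|+1-\delta d/2\big)\le m\big(|T|-\delta d/4\big).
\]
It is therefore enough to exclude sets $T$ with $\delta d/4\le|T|<0.1d$ and $X_T\le m|T|$. For $|T|<0.1d$, the number of edges of $E$ meeting $T$ is $2r|T|-|E[T]|$, which lies between $3m|T|$ and $4m|T|$ by \eqref{eq:r} and \eqref{eq:mix}. Hence $\Pr(X_T\le m|T|)\le e^{-m|T|/8}$. For $s\ge\delta d/4$, the number of sets of size $s$ is at most $(4e/\delta)^s\le e^{ms/16}$. Summing over $s$ gives probability at most $2e^{-\delta md/64}$.

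Since $\delta\le1/100$ and $\delta^2md$ is large, the total is at most
\[
e^{-md/8000}+e^{-\delta^2md/4}+2e^{-\delta md/64}\le4e^{-\delta^2md/4}\le e^{-\delta^2md/8}.
\]
This proves \eqref{eq:sparse}, because $N\le2md$.

\paragraph{Step 3: fixed features realize almost all signs.} Let $k_g<l_g$ be the ends of an edge $g\in E$. Given vectors $v_g\in\RR^m$, define linear forms in $\theta=(\theta_1,\dots,\theta_d)\in(\RR^m)^d$ by
\[
\xi_g(\theta)=\langle\theta_{l_g}-\theta_{k_g},v_g\rangle .
\]
Suppose that $F'\subseteq E$ can be partitioned into $m$ forests. If the edges of the $s$-th forest receive the $s$-th standard basis vector, the forms $\xi_g$, $g\in F'$, are linearly independent. So some maximal minor of their coefficient matrix is a nonzero polynomial in $(v_g)_{g\in E}$. There are finitely many such $F'$, and we fix vectors $v_g$ for which independence holds for all of them.

Let $\cB\subseteq\{\pm1\}^E$ be the set of $y$ for which no $\theta$ satisfies $y_g\xi_g(\theta)>0$ for all $g$. We show that $\cB$ does not shatter $E\setminus F$ when $F$ is sparse.

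By the theorem of Nash-Williams, $F$ and all the sets $F\cup\{g\}$ can be partitioned into $m$ forests. Therefore no $\xi_g$ with $g\notin F$ vanishes identically on the common kernel of the forms indexed by $F$. Choose $\theta^0$ in that kernel with $\xi_g(\theta^0)\ne0$ for all $g\notin F$. Since the forms indexed by $F$ are independent, small perturbations of $\theta^0$ produce every choice of strict signs on $F$ and preserve the signs on $E\setminus F$. The sign vector of $\theta^0$ on $E\setminus F$ thus has no extension in $\cB$, so $E\setminus F$ is not shattered.

By Pajor's lemma, $|\cB|$ is at most the number of sets $F$ that are not sparse. With \eqref{eq:sparse}, this gives
\[
|\cB|\le2^Ne^{-\delta^2N/16}.
\]

\paragraph{Step 4: a few sign flips cover everything.} Let $M=\lceil16/\delta^2\rceil$, and draw $\tau^1,\dots,\tau^M$ independently and uniformly from $\{\pm1\}^E$. For a fixed $y$, the coordinatewise products $y\tau^1,\dots,y\tau^M$ all lie in $\cB$ with probability at most $e^{-N}$. As $2^Ne^{-N}<1$, we can fix $\tau^1,\dots,\tau^M$ so that every $y\in\{\pm1\}^E$ has $y\tau^j\notin\cB$ for some $j$.

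\paragraph{Step 5: the network.} There are $Mm$ input nodes indexed by $(s,j)\in[m]\times[M]$, and four further input nodes. For $s\in[m]$, hidden node $s$ is joined to the inputs $(s,1),\dots,(s,M)$. Each of the remaining four hidden nodes is joined to its own further input. All hidden nodes are linear, and $p=Mm+4\le Cn/\varepsilon^2$.

For $g\in E$, expand
\[
-(z-k_g)^2(z-l_g)^2=\sum_{i=0}^4c_{g,i}z^i .
\]
Let $x_g$ be the input whose coordinate $(s,j)$ is $\tau^j_gv_{g,s}$ and whose last four coordinates are $c_{g,1},\dots,c_{g,4}$.

Given $y\in\{\pm1\}^E$, choose $j$ with $y\tau^j\notin\cB$, and then $\theta$ with $y_g\tau_g^j\xi_g(\theta)>0$ for all $g$. Give weight $1$ to the edges from the inputs $(s,j)$, $s\in[m]$, and from the last four inputs. Give weight $0$ to the other hidden edges. Then $\phi_w(x_g)=(\tau_g^jv_g,c_{g,1},\dots,c_{g,4})$. With $a_k=(\theta_k,\rho k,\rho k^2,\rho k^3,\rho k^4)$, the score of label $k$ at $x_g$ is
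\[
\tau_g^j\langle\theta_k,v_g\rangle-\rho(k-k_g)^2(k-l_g)^2-\rho c_{g,0}.
\]
For large $\rho$, the labels $k_g$ and $l_g$ beat all others at $x_g$, for every $g$. The score of $l_g$ minus that of $k_g$ is $\tau_g^j\xi_g(\theta)$, which has sign $y_g$. So the points $x_g$ are N-shattered. By \eqref{eq:r}, their number is
\[
rd\ge2(1-2\delta)(n-4)d\ge(2-\varepsilon)nd .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tight}}

All the upper bounds follow from Theorem~\ref{thm:upper} and $\kappa\le p$: take $\varepsilon=1$ for (i), and an arbitrarily small fixed $\varepsilon$ for (ii) and (iii).

Under the assumptions of (ii), we also have $d\to\infty$. So Theorem~\ref{thm:lower} eventually applies for each fixed $\varepsilon$, which gives the lower bound in (ii). For (iii), apply Theorem~\ref{thm:lower} with $\varepsilon=C/n$, where we may assume $C\ge1$. The structure then has at most $n^3$ hidden weights. If $n<C$, the claim is trivial.

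For the lower bound in (i), it suffices to give structures without ReLU nodes whose dimensions are at least $(n-1)(d-1)$ and $\lfloor p/8\rfloor^2$, respectively. Both constructions are known in substance. We include them to verify that they fit a layered model without biases.

\paragraph{The term $nd$} \citep[cf.][]{daniely2012}. Use one hidden layer of $n$ linear nodes, each copying its own input. Let $e_1,\dots,e_{n-2}$ be the standard basis of $\RR^{n-2}$, and let $e_0=0$. Take the inputs $(1,i+\frac12,e_s)$ for $i\in[d-1]$ and $0\le s\le n-2$, and let $a_k=(c_k-\rho k^2,2\rho k,\theta_k)$. Up to a term common to all labels, the score of $k$ is
\[
c_k+\langle\theta_k,e_s\rangle-\rho\big(k-i-\tfrac12\big)^2 .
\]
For large $\rho$, the prediction is $i$ or $i+1$, according to the sign of $c_{i+1}-c_i+\langle\theta_{i+1}-\theta_i,e_s\rangle$. These $(n-1)(d-1)$ numbers can be prescribed freely.

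\paragraph{The term $p^2$} \citep[cf.][]{koiran1997,bartlett1998}. Suppose $T=\lfloor p/8\rfloor\ge1$. Take the inputs $(2^{-j}e_i,1)\in\RR^{T+1}$ for $i\in[T]$ and $0\le j<T$, where now $e_1,\dots,e_T$ is the standard basis of $\RR^T$. Given bits $\beta_{ij}$, put $\alpha_i=\frac12+\sum_j\beta_{ij}2^j$.

With $T+1$ weights, the first layer computes $y=2^{-j}\alpha_i$ and the constant $1$. The number $y$ lies in $(0,2^T)$, is not an integer, and satisfies $\lfloor y\rfloor\equiv\beta_{ij}\pmod2$. For $s=T-1,\dots,1$, add two layers. The first computes $b=\ind\{y-2^s>0\}$ and copies $y$ and $1$. The second replaces $y$ by $y-2^sb$ and copies $1$. Each such pair uses seven weights.

After these layers, $y\in(0,2)$ and the parity of $\lfloor y\rfloor$ is unchanged. The last hidden layer is a single linear node computing $y-1$. With $a_1=-1$, $a_2=1$ and all other $a_k=0$, the prediction is $1+\beta_{ij}$. So $T^2$ points are N-shattered using $8T-4\le p$ hidden weights. \hfill$\square$

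\subsection{Proof of Theorem~\ref{thm:graph}}

Keep $W$ and $\Lambda$ from the proof of Theorem~\ref{thm:upper}, and suppose that $N\ge2W$ points are G-shattered. The class then has at least $2^N$ prediction vectors on them. Each is determined by the sign pattern of the $N\binom d2$ quantities $\langle a_l-a_k,\phi_w(x_i)\rangle$ with $k<l$. Applying Lemma~\ref{lem:sign} for each activation pattern gives
\[
2^N\le A(N)\Lambda\,(eNd^2/W)^W .
\]
By \eqref{eq:absorb} and \eqref{eq:overhead} with $\eta=1/4$,
\[
N\le\tfrac34N+36p\kappa+W\log(4ed^2).
\]
This proves the first claim. Since $p\log d=p\log p+p\log(d/p)\le p^2+d$, the bound is $\cO(p^2+nd\log d)$.

For the lower bound, the term $p^2$ and the case $d=2$ follow from $d_G\ge d_N$ and Theorem~\ref{thm:tight}. The rest is a direct consequence of \citet{csikos2019}: for $q\ge4$ and $k\ge2$, intersections of $k$ half-spaces in $\RR^q$ have VC dimension $\Omega(qk\log k)$. Let one linear hidden layer copy the input $(x,1)\in\RR^{n-1}\times\RR$, and set $a_1=0$. The prediction is $1$ exactly when $\langle a_k,(x,1)\rangle\le0$ for all $k\ge2$. So every set shattered by intersections of $d-1$ half-spaces in $\RR^{n-1}$ is G-shattered with $f\equiv1$. \hfill$\square$

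\subsection{Proof of Theorem~\ref{thm:ds}}

The lower bound follows from $d_{DS}\ge d_N$ and Theorem~\ref{thm:tight}. For the upper bound, we write the class as a union of linear classes, one for each activation pattern. We then use minimum-norm compression, as \citet{daniely2014} do for a single linear class, together with the counting argument of \citet{littlestone1986}.

Put $D'=2pd$. Let $x_1,\dots,x_N$ be DS-shattered with witness $Y$, and assume $N\ge D'$.

\paragraph{Linearization.} For an activation pattern $\beta=(\beta_{i,u})$, define $\psi_i^\beta\in\RR^{2p}$ as follows. For each edge from an input node $s$ to a first-layer node $u$, it has the coordinate $\beta_{i,u}x_{i,s}$ if $u$ is a ReLU node, and $x_{i,s}$ otherwise. For each hidden node $u$, it has the coordinate $\beta_{i,u}$. Any remaining coordinates are $0$.

Suppose that $w$ has pattern $\beta$. By induction on the layer, the output of each hidden node on $x_i$ is a linear form in $\psi_i^\beta$ whose coefficients depend only on $w$. Here we use the absence of ReLU nodes after the first layer. Thus every $y\in Y$ equals
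\[
h_{\beta,\theta}=\Big(\operatorname*{argmax}_{k\in[d]}\ \langle\theta_k,\psi_i^\beta\rangle\Big)_{i\le N}
\]
for one of at most $A(N)$ patterns $\beta$ and some $\theta\in\RR^{D'}$. Fix an ordering of these patterns.

\paragraph{A prediction rule.} For $y\in Y$ and $I\subseteq[N]$, consider the polyhedron
\[
K_\beta(I,y)=\big\{\theta\colon\langle\theta_{y_i}-\theta_k,\psi_i^\beta\rangle\ge\ind\{k<y_i\}\ \text{ for all }i\in I,\ k\ne y_i\big\}.
\]
Rescaling a parameter that realizes $y$ shows that this set is nonempty for some $\beta$. Take the first such $\beta$, let $\theta$ be the point of least norm in $K_\beta(I,y)$, and put $\hat y(I,y)=h_{\beta,\theta}$. This vector depends only on $I$ and $y|_I$, and it agrees with $y$ on $I$.

By the optimality conditions, $\theta$ is a nonnegative combination of the normals of active constraints. By Carath\'eodory's theorem, at most $D'$ of them are needed. So $\theta$ is also the point of least norm in $K_\beta(I',y)$ for some $I'\subseteq I$ with $|I'|\le D'$. Consequently, for fixed $y$, the vector $\hat y(I,y)$ takes at most $Q=A(N)(eN/D')^{D'}$ values as $I$ varies.

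\paragraph{Counting errors in two ways.} Let $I\subseteq[N]$ and $y\in Y$ be independent and uniform. Let $Z$ be the number of coordinates in which $\hat y(I,y)$ and $y$ differ.

Condition on $y$. A vector that differs from $y$ in at least $s$ coordinates can be the output only if $I$ avoids all of them. Hence $\Pr(Z\ge s)\le Q2^{-s}$, and summing over $s\geq1$ gives $\mathbb EZ\le\log Q+2$.

Now condition instead on a set $I$ with $i\notin I$, and on all coordinates of $y$ except the $i$-th. Then $\hat y_i$ is determined, while $y_i$ is uniform on at least two values by the definition of DS-shattering. Since $\Pr(i\notin I)=1/2$, we get $\mathbb EZ\ge N/4$.

Combining the two bounds, and using Lemma~\ref{lem:act} and \eqref{eq:absorb} with $\eta=1/16$, we find
\[
N/4\le N/8+40p\kappa+D'\log(16e)+2 .
\]
Therefore $N=\cO(p\kappa+pd)$. \hfill$\square$

\end{document}
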